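# Heating the Coins: A Sharp Convergence Threshold for Training through Hard Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** EventFlip-Hard (Gao et al., 2026) trains a simulator with threshold switches by replaying it with one switch reversed. Its known guarantee concerns a fixed parameter path that meets one threshold at a time, transversally. Along such a path, the integrated update recovers the jumps of the loss as the width $\sigma$ tends to zero. Whether training converges was left open. We first extend the path identity to tangential and simultaneous crossings and compute its exact defect. We then treat training itself, on a torus of parameters and under a generic condition on the thresholds. Without added noise, the training flow can cycle forever. With Langevin noise of temperature $T$, the iterates approach the Gibbs law of the discontinuous loss from every initialization, with an error that is uniform in time and, at fixed $T$, a power of $\sigma$. As $\sigma,T\to0$, the long-run loss tends to the global optimum for every such simulator if and only if $T\log\log(1/\sigma)\to\infty$. Evaluating the update at a slightly perturbed parameter relaxes this condition to $T\log(1/\sigma)\to\infty$, with no additional replays.

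## 1 Introduction

When a physical solver contains threshold decisions, its training loss jumps as the parameters move, and automatic differentiation does not see the jumps. Gao et al. (2026) measure them directly. Their method EventFlip-Hard reverses a switch whose margin is within a few multiples of a width $\sigma$, reruns the deterministic simulator, and turns the change of loss into a force on the parameters.

Their Proposition 3 justifies this force by integrating it along a parameter path. The path is fixed before $\sigma$ tends to zero, it crosses every threshold with nonzero speed, and it avoids *ties*, the points at which two margins vanish together. They leave convergence guarantees for the method as an open question.

Ties are the obstacle to such guarantees. A training trajectory depends on $\sigma$ and may be drawn toward a tie, where the update is not a gradient. The discrepancy can have size $1/\sigma$ on a set of volume $\sigma^2$, so even its mean square need not vanish. Arguments that treat the update as a gradient with a small bias therefore do not apply. We show that this discrepancy can defeat training, and we determine how much noise overcomes it.

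The paper makes three contributions.

- **Consistency at degenerate crossings.** Theorem 1 contains Proposition 3 of Gao et al. It removes transversality, adds an error bound, and gives the exact limit at ties. Two simultaneous sign changes are harmless, but three need not be.
- **Global convergence with a sharp threshold.** Theorem 2 bounds the distance between the noisy iterates and the Gibbs law of the hard loss. Theorem 3 gives a necessary and sufficient condition on temperature and width for reaching the global optimum.
- **Failure mechanisms and a remedy.** A simulator with two switches has periodic training orbits, and one with three switches drains probability from the optimum. A random shift of the evaluation point lowers the required temperature exponentially.

## 2 Related Work

**Gradients through switches.** Loss differences across discrete events appear in smoothed perturbation analysis (Gong and Ho, 1987) and in stochastic automatic differentiation (Arya et al., 2022). Boundary terms of expectations are estimated with kernels by Liu and Hong (2011), and with surface integrals by Lee et al. (2018) and Scheffler et al. (2026). The closest work is Gao et al. (2026), from which we take the update and the representation by switch histories. Our comparison potential is their smoothed objective with truncated noise.

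**Convergence for discontinuous objectives.** Wagner et al. (2024) prove convergence to stationary points of the expectation of a branching program, using gradients of successively sharper relaxations. Nishimura et al. (2020) and Chevallier et al. (2021) sample discontinuous densities with transitions designed to preserve the target exactly. The field studied here is not a gradient and does not preserve the target.

**Langevin optimization.** Raginsky et al. (2017) analyze smooth nonconvex learning by passing from the iterates to a diffusion and then to a Gibbs law, and we follow that outline. Johnston and Sabanis (2023) and Johnston et al. (2025) allow the gradient to jump, while the potential stays continuous. Our discretization estimate adapts the heat-semigroup argument of Bencheikh and Jourdain (2020). The main new steps are an estimate for escaping from ties and a counterexample that matches it.

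## 3 Method

### 3.1 Problem Formulation

A training window has $N$ events, and a history $\beta\in\{0,1\}^N$ records their outcomes. Event $e$ has a margin $m_e(\theta,\beta)$ that depends on $\beta$ only through $\beta_1,\dots,\beta_{e-1}$. The loss of the history is $L_\beta(\theta)$. These functions are $C^1$ in $\theta$, and gradients are always taken with the history fixed. Every such family comes from a simulator whose state stores the past decisions and whose last step outputs $L_\beta(\theta)$.

The *hard history* $\beta^h$ obeys $\beta^h_e=\mathbf 1[m_e^h\ge0]$, where $m_e^h=m_e(\theta,\beta^h)$. The *hard loss* is $J=L_{\beta^h}$. The *flip history* $\beta^{h,e}$ agrees with $\beta^h$ before $e$, takes the opposite value at $e$, and obeys the hard rule afterwards. Put
$$\Delta_e^h=(1-2\beta_e^h)\,(L_{\beta^{h,e}}-L_{\beta^h}).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix a cutoff $\tau>0$, and for $0<\sigma\le1$ set
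$$s=\tau\sigma,\qquad c_\tau=2\Phi(\tau)-1,\qquad \kappa(m)=\frac{\phi(m/\sigma)}{c_\tau\sigma}\mathbf 1[|m|<s],\qquad P(m)=\int_{-\infty}^m\kappa .$$
We study the expected update
$$g_\sigma=\nabla L_{\beta^h}+\sum_{e=1}^N\kappa(m_e^h)\,\Delta_e^h\,\nabla m_e^h. \tag{1}$$
This is the update of EventFlip-Hard with its jump term divided by $c_\tau$, so that the kernel has mass one. At the default $\tau=4$, $c_\tau\approx0.99994$.

The algorithm replays only a sample of the events. We use just two properties of the resulting estimate:
$$\mathbb E[\widehat g\mid\theta]=g_\sigma(\theta),\qquad |\widehat g|\le C/\sigma. \tag{2}$$
On a compact parameter set, both hold for the sampling rule of Gao et al. with any positive number of replays, because its selection probabilities are bounded below on the band.

A history is *attainable* at $\theta$ if $(2\beta_e-1)m_e(\theta,\beta)\ge0$ for all $e$. We call $\theta$ a *crossing point* if some hard margin vanishes. We call it a *tie* if some attainable history has at least two vanishing margins. The first and third crossing conditions of Gao et al. together say that the path contains no tie. The second says that a vanishing margin has a nonzero time derivative.

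### 3.2 Theoretical Foundation

**Theorem 1 (Consistency at degenerate crossings).** Let $\theta(t)$, $t\in[0,1]$, be absolutely continuous. Suppose that its endpoints are not crossing points and that its crossing times have measure zero. Let $G$ bound every $|\nabla L_\beta|$ on the path, and put
$$R_\sigma=\int_0^1g_\sigma\cdot\dot\theta\,dt-\bigl[J(\theta(1))-J(\theta(0))\bigr].$$

(a) If the path contains no tie, then for all sufficiently small $\sigma$,
$$|R_\sigma|\le G\int_0^1\mathbf 1\bigl[\min_e|m_e^h|\le s\bigr]\,|\dot\theta|\,dt,$$
and the right side tends to zero with $\sigma$.

(b) Suppose that ties occur at finitely many times $t_k$, and that every indicator $\mathbf 1[m_e(\theta(t),\beta)\ge0]$ is constant just before and just after each $t_k$. Write $\beta^\pm$ and $\beta^{\pm,e}$ for the hard and flip histories on the two sides of $t_k$. At $\theta(t_k)$, define
$$\Lambda_k^\pm=L_{\beta^\pm}+\frac12\sum_{e:\ m_e(\theta(t_k),\beta^\pm)=0}\bigl(L_{\beta^{\pm,e}}-L_{\beta^\pm}\bigr).$$
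Then $\lim_{\sigma\to0}R_\sigma=\sum_k(\Lambda_k^--\Lambda_k^+)$.

(c) In (b), suppose that every history attainable at $\theta(t_k)$ has at most two vanishing margins, and that the indicator of each such margin changes at $t_k$. Then $\Lambda_k^-=\Lambda_k^+$.

The unnormalized update equals $(1-c_\tau)\nabla L_{\beta^h}+c_\tau g_\sigma$. Part (a) therefore implies Proposition 3 of Gao et al., with error $O(\sigma)$ under their conditions. It also permits tangencies and infinitely many crossings. The extra hypotheses of (b) are automatic when the path and the margins are real analytic.

The number two in (c) is best possible. If three margins all equal $t-\tfrac12$ and the loss is the majority of the three switches, then $g_\sigma$ vanishes identically while $J$ jumps by one.

### 3.3 EventFlip-Hard at Positive Temperature

From now on the parameters lie on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. For example, weights restricted to $[-R,R]$ can be written as $R\sin\theta_i$. We allow finitely many windows, and $J$ and $g_\sigma$ then denote averages over them. Minibatch estimates still satisfy (2).

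We call the simulator *regular* if, in each window, at each $\theta$, and on each attainable history, the gradients of the vanishing margins are nonzero and pairwise linearly independent. Any number of margins may vanish together. For smooth margins, Sard's theorem shows that regularity holds after almost every constant shift of the thresholds.

The iteration is
$$\theta_{n+1}=\theta_n-\eta\,\widehat g_n+\sqrt{2\eta T}\,\zeta_n, \tag{3}$$
where $\widehat g_n$ is the estimate at $\theta_n$ and $\zeta_n$ is a fresh standard Gaussian vector. Every rollout still uses the deterministic simulator. Let $\pi_T\propto e^{-J/T}d\theta$ be the Gibbs law of the hard loss, and let $J^*=\operatorname{ess\,inf}J$.

**Theorem 2 (Convergence to the Gibbs law of the hard loss).** For a regular simulator there are a constant $C$ and, for each $T\in(0,1]$, constants $C_T,\alpha_T>0$ with the following property. For all $\sigma\le1/16$, all $\eta\le\sigma^7$, every initialization, and all $n\ge\eta^{-1}\log^3(1/\sigma)$,
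$$\|\operatorname{Law}(\theta_n)-\pi_T\|_{\rm TV}\le\min\left\{e^{C/T}\,\frac{\log\log(1/\sigma)}{\log(1/\sigma)},\ \ C_T\,\sigma^{\alpha_T}\right\}. \tag{4}$$

The first bound tracks the temperature. The second shows that, at fixed temperature, accuracy $\varepsilon$ is reached in a number of updates polynomial in $1/\varepsilon$. No condition is placed on the trajectory, which may start at a tie.

Let $\mu_{\sigma,T}$ be the invariant law of the diffusion
$$dX_t=-g_\sigma(X_t)\,dt+\sqrt{2T}\,d\mathcal W_t. \tag{5}$$
It describes the long-run behavior of (3) at small step sizes: $\limsup_n\|\operatorname{Law}(\theta_n)-\mu_{\sigma,T}\|_{\rm TV}\to0$ as $\eta\to0$ (Appendix A.3).

**Theorem 3 (Sharp threshold for global convergence).** Let $\sigma_k$ and $T_k$ be positive and tend to zero. Then $\int J\,d\mu_{\sigma_k,T_k}\to J^*$ for every regular simulator if and only if
$$T_k\log\log(1/\sigma_k)\to\infty. \tag{6}$$
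Under (6), also $\mathbb EJ(\theta_{n_k})\to J^*$ for any step sizes and iteration counts allowed by Theorem 2.

The two logarithms have different origins. Ties have codimension two, so their $\sigma$-neighborhood has capacity of order $1/\log(1/\sigma)$. This must be small compared with the rates $e^{-C/T}$ at which ordinary barriers are crossed.

## 4 Counterexamples and Mechanism Analysis

**Training without noise.** Consistency along fixed paths does not imply that the training flow converges.

**Proposition 4 (Periodic training orbits).** There is a regular analytic simulator on $\mathbb T^2$ with two events such that, whenever $s\le1$, the flow $\dot\theta=-g_\sigma(\theta)$ has a nonempty open set of periodic points. Along these orbits the hard loss repeatedly falls from $1$ to $-1$ and jumps back to $1$. The orbits contain no tie, and the vanishing margin has a nonzero time derivative at every crossing.

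The orbits pass within $O(\sigma)$ of a tie. There the force of a second switch, which never changes value, carries them over an upward jump.

**Training with too little noise.** A tie can also act as a one-way passage.

**Proposition 5 (Loss of the optimum below the threshold).** For every $A>0$ there is a regular smooth simulator on $\mathbb T^2$ with three events and $J^*=-1$ such that $\mu_{\sigma,T}(J<0)\to0$ whenever $\sigma,T\to0$ with $T\log\log(1/\sigma)\le A$.

In this example, a suboptimal cell is surrounded by high walls and meets the optimal cell only at ties. A single flip from the suboptimal cell detects the walls, whereas a single flip from the optimal cell does not. Probability passes easily in one direction and rarely returns.

**Perturbing the evaluation point.** Randomized smoothing (Nesterov and Spokoiny, 2017), applied on a scale larger than $\sigma$, averages out this effect.

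**Proposition 6 (An exponentially lower temperature).** In (3), compute $\widehat g_n$ at $\theta_n+\sigma^{1/3}\upsilon_n$, where $\upsilon_n$ is a fresh uniform point of the unit ball. For a regular simulator, $T\le1$, $\eta\le\sigma^7$, and $n\eta\ge\sigma^{-1/6}$,
$$\|\operatorname{Law}(\theta_n)-\pi_T\|_{\rm TV}\le e^{C/T}\sigma^{1/4}.$$

For this variant, $T\log(1/\sigma)\to\infty$ suffices in place of (6). It uses the same hard simulator and the same number of replays.

## 5 Discussion and Conclusion

The convergence of EventFlip-Hard is decided at the ties that the earlier consistency result excludes. The noise-free flow can cycle, and (6) is exactly the condition under which Langevin noise guarantees global convergence.

These are worst-case results. The constants depend on the simulator, and the parameter ranges are not tuning recommendations. We have not verified regularity for the benchmarks of Gao et al., and the counterexamples do not contradict their experiments. Unbounded parameter spaces, adaptive optimizers, and the best exponent $\alpha_T$ remain open.

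## References

- D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.
- G. Arya, M. Schauer, F. Schäfer, C. Rackauckas. Automatic differentiation of programs with discrete randomness. *NeurIPS*, 2022.
- O. Bencheikh, B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354, 2020.
- V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.
- E. Carlen, S. Kusuoka, D. Stroock. Upper bounds for symmetric Markov transition functions. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.
- A. Chevallier, S. Power, A. Wang, P. Fearnhead. PDMP Monte Carlo methods for piecewise-smooth densities. arXiv:2111.05859, 2021.
- P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
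- M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.
- T. Gao, R. Feng, H. Wen, T. Wu, L. Qu, X. Huang, R. Shu. Flipping the coins: Training physical simulators through hard switches. arXiv:2611.33716, 2026.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- W.-B. Gong, Y.-C. Ho. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Trans. Automat. Control* 32, 1987.
- R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
- T. Johnston, I. Lytras, N. Makras, S. Sabanis. The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458, 2025.
- T. Johnston, S. Sabanis. Convergence of the unadjusted Langevin algorithm for discontinuous gradients. arXiv:2312.01950, 2023.
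- W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.
- G. Liu, L. J. Hong. Kernel estimation of the Greeks for options with discontinuous payoffs. *Oper. Res.* 59, 2011.
- J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 1961.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
- A. Nishimura, D. Dunson, J. Lu. Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika* 107, 2020.
- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- M. Scheffler, W. Jallet, C. Schmid, J. Carpentier. Unbiased first-order randomized smoothing for differentiable simulators. arXiv:2612.22624, 2026.
- D. Wagner, B. Khajwal, C.-H. L. Ong. Diagonalisation SGD: Fast & convergent SGD for non-differentiable models via reparameterisation and smoothing. *AISTATS*, 2024.

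## Appendix A. Theory and proofs

Appendices A.1 and A.2 compare the update with a gradient and prove Theorem 1. Appendices A.3–A.5 prove Theorem 2 and Proposition 6. Appendices A.6 and A.7 construct the counterexamples and deduce Theorem 3.

### A.1 A comparison potential

Define
$$V(\theta)=\sum_\beta L_\beta(\theta)\prod_eP\bigl((2\beta_e-1)m_e(\theta,\beta)\bigr).$$
The weights sum to one because $P(m)+P(-m)=1$. On compact sets, $V$ is therefore bounded uniformly in $\sigma$. It is locally Lipschitz with $|\nabla V|\le C/\sigma$.

Call $\beta$ *$s$-attainable* if $(2\beta_e-1)m_e(\theta,\beta)\ge-s$ for all $e$. Let $\mathcal A_s$ be the set of parameters at which some $s$-attainable history has a margin in $[-s,s]$. Define $\mathcal E_s$ in the same way with two such margins. Both sets are closed, and $\mathcal E_s$ decreases to the set of ties as $s\downarrow0$.

If all hard margins exceed $s$ in modulus, only $\beta^h$ is $s$-attainable. Hence $\mathcal A_s=\{\min_e|m_e^h|\le s\}$.

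**Lemma A.1 (The update away from ties).** Outside $\mathcal A_s$, $V=J$. Almost everywhere outside $\mathcal E_s$,
$$|g_\sigma-\nabla V|\le\tfrac12\max_{\beta,\beta'}|\nabla L_\beta-\nabla L_{\beta'}|\;\mathbf 1_{\mathcal A_s}.$$
Along an absolutely continuous path outside $\mathcal E_s$, the same bound times $|\dot\theta|$ holds for $|g_\sigma\cdot\dot\theta-\frac d{dt}V|$ at almost every time.

*Proof.* Near a point outside $\mathcal A_s$, the hard history is constant, has weight one, and contributes no jump term.

At a point of $\mathcal A_s\setminus\mathcal E_s$, let $e$ be the first event whose hard margin $m$ lies in $[-s,s]$. Let $\beta^0,\beta^1$ be its two hard continuations. Both are $s$-attainable, so all their other margins exceed $s$ in modulus, and this persists nearby. Locally,
$$V=P(m)L_{\beta^1}+P(-m)L_{\beta^0},\qquad g_\sigma=\nabla L_{\beta^h}+\kappa(m)(L_{\beta^1}-L_{\beta^0})\nabla m.$$
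The chain rule for $P(m)$ holds almost everywhere, both in space and along paths. The difference is $\pm P(-|m|)(\nabla L_{\beta^1}-\nabla L_{\beta^0})$, and $P(-|m|)\le1/2$. ∎

For a set $Z$, write $Z_r=\{\operatorname{dist}(\cdot,Z)\le r\}$.

**Lemma A.2 (Size of the threshold sets).** For a regular simulator on $\mathbb T^d$ there is a compact set $Z$, possibly empty, such that $\mathcal E_s\subset Z_{Cs}$ for all small $s$. For such $s$, all $r>0$, and all balls $B_R$,
$$|\mathcal A_s\cap B_R|\le CsR^{d-1},\qquad |Z_r\cap B_R|\le Cr^2R^{d-2}.$$

*Proof.* Fix $\beta$ and $e\ne e'$. Consider the compact set on which $\beta$ is attainable and $m_e=m_{e'}=0$. By regularity, finitely many open bi-Lipschitz charts cover it, each onto a cube centered at zero and with first coordinates $(m_e,m_{e'})$. By compactness, for small $s$ they also cover the set on which $\beta$ is $s$-attainable and $|m_e|,|m_{e'}|\le s$.

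Let $Z$ be the union of the closures of the slices $\{m_e=m_{e'}=0\}$ of all these charts. The inclusion follows. For $r\le R$, the part of a slice in $B_{2R}$ is covered by $C(R/r)^{d-2}$ balls of radius $r$. This gives the bound for $Z_r$, and the case $r>R$ is trivial. The same argument with one margin treats $\mathcal A_s$. ∎

With several windows, we average the potentials and take the unions of the sets. For a fixed multiple $a\ge\sigma$ of $\sigma$, we obtain almost everywhere
$$|g_\sigma-\nabla V|\le C\,\mathbf 1_{\mathcal A_s}+C\sigma^{-1}\mathbf 1_{Z_a}. \tag{A.1}$$

### A.2 Line integrals

*Proof of Theorem 1. Part (a).* By compactness, for small $s$ the path avoids $\mathcal E_s$ and its endpoints avoid $\mathcal A_s$. Integrating Lemma A.1 gives the bound. The indicator decreases to that of the crossing times, so dominated convergence applies.

*Part (b).* Choose non-crossing times $t_k'<t_k<t_k''$ in the one-sided neighborhoods, so that the intervals $[t_k',t_k'']$ are disjoint. Part (a) handles the rest of the path. On $[t_k',t_k]$ define
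$$U(t)=L_{\beta^-}+\sum_eP\bigl((1-2\beta_e^-)\,m_e(\theta(t),\beta^-)\bigr)\,(L_{\beta^{-,e}}-L_{\beta^-}).$$
Almost everywhere on this interval,
$$\dot U=g_\sigma\cdot\dot\theta+\sum_eP(-|m_e^h|)\,\nabla(L_{\beta^{-,e}}-L_{\beta^-})\cdot\dot\theta.$$
The last sum tends to zero in $L^1$ by dominated convergence. Also $U(t_k')\to J(\theta(t_k'))$ and, since $P(0)=1/2$, $U(t_k)\to\Lambda_k^-$.

The integral of the update over $[t_k',t_k]$ thus tends to $\Lambda_k^--J(\theta(t_k'))$. In the same way, the integral over $[t_k,t_k'']$ tends to $J(\theta(t_k''))-\Lambda_k^+$. Adding the pieces proves (b).

*Part (c).* All attainable histories agree before the first event $e$ with zero margin. Suppose that its value changes from $0$ to $1$; the other case is symmetric. Let $L_b^\pm$ be the loss at $\theta(t_k)$ of the history that forces $e$ to $b$ and otherwise follows the hard rule on side $\pm$. These histories are attainable at $\theta(t_k)$.

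For each $b$, at most one later margin vanishes. If one does, flipping it exchanges the two histories with that value of $b$. If none does, $L_b^-=L_b^+$. In all cases,
$$\Lambda_k^-=L_0^-+\tfrac12(L_1^--L_0^-)+\tfrac12(L_0^+-L_0^-),\qquad \Lambda_k^+=L_1^++\tfrac12(L_0^+-L_1^+)+\tfrac12(L_1^--L_1^+).$$
Both equal $\frac12(L_1^-+L_0^+)$. ∎

### A.3 From the iterates to the diffusion

We use the following standard facts for a bounded Borel field $g$ on the torus. The equation $dX=-g\,dt+\sqrt{2T}\,d\mathcal W$ has a unique weak solution. It is strong Markov and has a continuous positive transition density (Aronson, 1968). It therefore converges in total variation, uniformly in its starting point, to a unique invariant law. The invariant density $\rho$ is positive and continuous, lies in $H^1$, and satisfies
$$\int(T\nabla\rho+\rho g)\cdot\nabla\psi=0\qquad\text{for all }\psi\in H^1 \tag{A.2}$$
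(Bogachev et al., 2015, Chapter 1).

**Lemma A.3 (Discretization).** In (3), suppose that $\mathbb E[\widehat g_n\mid\theta_n]=g(\theta_n)$ and $|\widehat g_n|,|g|\le\bar g$. Put $\delta=\bar g\sqrt{\eta/T}$. If $X_0$ and $\theta_0$ have the same law, then
$$\|\operatorname{Law}(\theta_n)-\operatorname{Law}(X_{n\eta})\|_{\rm TV}\le C_d\,\delta(1+n\delta^2).$$

*Proof.* We may assume that $\delta$ is small. Let $\nu_k$ and $\mu_t$ be the laws of $\theta_k$ and $X_t$. Let $H_t=e^{tT\Delta}$, and fix $|f|\le1$. The heat kernel gives $\|\nabla^jH_uf\|_\infty\le C(Tu)^{-j/2}$ for $j\le3$. Hence, for $0\le v\le\eta$,
$$\bar g\,\|\nabla H_{u+v}f-\nabla H_uf\|_\infty\le C\bar g\,(Tu)^{-1/2}\min(1,\eta/u). \tag{A.3}$$
The integral of the right side over $u>0$ is at most $C\delta$.

Put $F_k=H_{(n-k)\eta}f$. Telescoping, Taylor's formula, and the conditional mean of $\widehat g_k$ give
$$\nu_n(f)-\nu_0(F_0)=\sum_{k<n}\mathbb E\bigl[F_k(\theta_k-\eta\widehat g_k)-F_k(\theta_k)\bigr]=-\eta\sum_{k<n}\nu_k(g\cdot\nabla F_k)+O\Bigl(\sum_{k<n}\frac{\delta^2}{n-k}\Bigr).$$
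Itô's formula gives
$$\mu_t(f)-\nu_0(H_tf)=-\int_0^t\mu_u(g\cdot\nabla H_{t-u}f)\,du.$$
The latter identity and (A.3) imply $\|\mu_{k\eta+v}-\mu_{k\eta}\|_{\rm TV}\le C/(k+1)+C\delta$ for $0\le v\le\eta$.

Let $e_k=\|\nu_k-\mu_{k\eta}\|_{\rm TV}$. Subtract the two expansions at $t=n\eta$, using (A.3) to replace $H_{t-u}f$ by $F_k$ on the $k$-th step. This yields
$$e_n\le C\delta+C\delta\sum_{k<n}\frac{e_k+(k+1)^{-1}+\delta}{\sqrt{n-k}}\le C'\delta\sqrt n\,\max_{k<n}e_k+C'(\delta+\delta^2\sqrt n).$$
By induction, $e_n\le C\delta$ for $n\le c/\delta^2$, where $c>0$ is small. For general $n$, divide time into blocks of this length. The errors add because the diffusion kernel contracts total variation. ∎

Apply the lemma to the last $\lceil t/\eta\rceil$ steps, let $\eta\to0$, and then let $t\to\infty$. This proves the statement after (5).

### A.4 Escape from the ties

In this subsection and the next, $\ell=\log(1/\sigma)$ and $T\le1$. The letter $K$ denotes a quantity $e^{C/T}$, where $C$ may change from line to line but depends on neither $\sigma$ nor $T$.

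**The reference diffusion.** Let $Y$ solve (5) with $\nabla V$ in place of $g_\sigma$. It is reversible for the law $\pi_V$ with density proportional to $w=e^{-(V-\min V)/T}$, and $1/K\le w\le1$. Its Dirichlet form on $L^2(w)$ is $\mathcal D(f)=T\int|\nabla f|^2w$. Comparison with Lebesgue measure, as in Holley and Stroock (1987), gives a Poincaré inequality with constant $K$ and the Nash inequality
$$\|f\|_2^{2+4/d}\le K\bigl(\mathcal D(f)+\|f\|_2^2\bigr)\|f\|_1^{4/d}.$$
By Carlen et al. (1987, Section 3), this Nash inequality implies a Gaussian upper bound with prefactor $C_d(K/t)^{d/2}$ for $t\le1$. The Lebesgue transition density of $Y$ therefore satisfies, for all $t>0$,
$$p_t(x,y)\le K(t\wedge1)^{-d/2}e^{-|x-y|^2/(Ct)},\qquad \|\mathbb P_x(Y_t\in\cdot)-\pi_V\|_{\rm TV}\le Ke^{-t/K}. \tag{A.4}$$
The second bound combines the first at time one with the Poincaré inequality. Summing the first bound over annuli and using Lemma A.2 gives, for $t\le1$,
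$$\mathbb P_x(Y_t\in Z_r)\le Kr^2/t,\qquad \mathbb P_x(Y_t\in\mathcal A_s)\le K\sigma/\sqrt t. \tag{A.5}$$

If $\ell\le K$, both bounds in (4) become trivial after their constants are enlarged. In proving Theorem 2 we may therefore assume that $\ell$ exceeds a sufficiently large $K$. In particular, each of the finitely many factors $\ell^K$ below is at most $\sigma^{-1/100}$.

**Lemma A.4 (Hitting the ties).** If $t\le1$ and $j=\log(t/a^2)\ge4$, then for every $x$,
$$\mathbb P_x(Y\text{ visits }Z_a\text{ during }[t,2t])\le K/j.$$

*Proof.* Put $R=\sqrt t$. Cover the torus by closed balls $B^i$ of radius $R$ with $R$-separated centers, and let $F_i=Z_a\cap B^i$. Define
$$\operatorname{Cap}(F_i)=\inf\{\mathcal D(f)+t^{-1}\|f\|_2^2:\ f\ge1\text{ near }F_i\}.$$
As a test function, take a standard cutoff for $B^i$ supported in $2B^i$, multiplied by
$$\xi=\min\Bigl\{1,\ \frac{\log_+(R/\operatorname{dist}(\cdot,Z))}{\log(R/2a)}\Bigr\}.$$
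The part of $2B^i$ at distance about $2^{-k}R$ from $Z$ has volume at most $C4^{-k}R^d$. There $\xi\le C(k+1)/j$ and $|\nabla\xi|\le C2^k/(Rj)$. The gradient vanishes on all but $O(j)$ of these shells. Hence $\operatorname{Cap}(F_i)\le CR^d/(tj)$.

Let $S_i$ be the hitting time of $F_i$. The equilibrium measure $\nu_i$ of $F_i$ is supported on $F_i$, has mass $\operatorname{Cap}(F_i)$, and satisfies
$$\mathbb E_ye^{-S_i/t}=\int_0^\infty e^{-u/t}\int\frac{p_u(y,z)}{w(z)}\,\nu_i(dz)\,du$$
for almost every $y$ (Fukushima et al., 2011, Sections 2.2 and 4.2). Put $\nu=\sum_i\nu_i$. By the Markov property at time $t$, the probability in the lemma is at most
$$K\int_0^\infty e^{-u/t}\int p_{t+u}(x,z)\,\nu(dz)\,du.$$
A ball of radius $R'\ge R$ has $\nu$-mass at most $C(R')^d/(tj)$. By (A.4), the inner integral is at most $K/(tj)$, which proves the claim. ∎

Let $g'$ equal $g_\sigma$ on $Z_a$ and $\nabla V$ elsewhere, and let $X'$ solve (5) with $g'$. The next lemma shows that the ties cannot trap $X'$, whatever the direction of the force inside $Z_a$.

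**Lemma A.5 (Occupation of the threshold sets).** There is $K_1=e^{C/T}$ such that, for every $x$ and $a\le r\le1$,
$$\mathbb E_x\int_0^1\mathbf 1_{Z_r}(X_t')\,dt\le\ell^{K_1}r^2,\qquad \mathbb E_x\int_0^1\mathbf 1_{\mathcal A_s}(X_t')\,dt\le\ell^{K_1}\sigma.$$

*Proof. An initial interval.* Put $t_i=2^ia^2$. By Lemma A.4, from any start, $Y$ visits $Z_a$ during $[t_i,3t_i]$ with probability at most $\epsilon_i=K_0/i$, provided $i\ge6$ and $t_i\le1/2$. Here $K_0$ has the form $e^{C/T}$. Set $i_0=\lceil8K_0\rceil+6$ and $\underline t=t_{i_0}$. Then $\underline t\le\ell^K\sigma^2\le1/2$.

By Girsanov's theorem, the law of $X'$ has density $M=\exp(\mathcal N-\langle\mathcal N\rangle/2)$ relative to that of $Y$, where $\mathcal N$ is a martingale with
$$d\langle\mathcal N\rangle_t\le K\sigma^{-2}\mathbf 1_{Z_a}(Y_t)\,dt.$$
By (A.5),
$$\mathbb E\langle\mathcal N\rangle_{\underline t}\le K\sigma^{-2}\int_0^{\underline t}\min(1,Ka^2/t)\,dt\le K(1+i_0).$$
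Thus $\mathbb E|\log M_{\underline t}|\le K$. For a suitable $K$, the event $E_0=\{M_{\underline t}\ge e^{-K}\}$ has probability at least $1/2$ under the law of $Y$.

*Survival across scales.* For $i\ge i_0$, let $q_i$ be the probability that $E_0$ occurs and $Y$ avoids $Z_a$ during $[\underline t,t_i)$. Then $q_{i_0}\ge1/2$ and $q_{i_0+1}\ge q_{i_0}-1/8\ge q_{i_0}/2$. When $t_i\le1/2$, the Markov property at $t_i$ gives
$$q_{i+1}-q_{i+2}\le\epsilon_iq_i.$$
We argue by induction as in the local lemma of Erdős and Lovász (1975). If $q_{i+1}\ge q_i/2$, then
$$q_{i+2}\ge(1-2\epsilon_i)q_{i+1}\ge q_{i+1}/2.$$
The times $t_i$ pass one after $O(\ell)$ indices, and the product of the factors $1-2\epsilon_i$ up to that point is at least $\ell^{-K}$. Since $M$ is constant while the path avoids $Z_a$, we obtain
$$\inf_x\mathbb P_x\bigl(X'\text{ avoids }Z_a\text{ during }[\underline t,1)\bigr)\ge\ell^{-K}. \tag{A.6}$$

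*Repeated attempts.* Set $S_0=0$, and let $S_{k+1}$ be the first visit of $X'$ to $Z_a$ at or after $S_k+\underline t$. By (A.6) and the strong Markov property, the expected number of $k$ with $S_k<1$ is at most $\ell^K$. Between $S_k+\underline t$ and $S_{k+1}$, the process evolves as $Y$. For every Borel set $F$, therefore,
$$\mathbb E_x\int_0^1\mathbf 1_F(X_t')\,dt\le\ell^K\Bigl(\underline t+\sup_y\mathbb E_y\int_0^1\mathbf 1_F(Y_t)\,dt\Bigr).$$
By (A.5), the supremum is at most $Kr^2\log(e/r)\le K\ell r^2$ for $F=Z_r$, and at most $K\sigma$ for $F=\mathcal A_s$. ∎

### A.5 Convergence to the Gibbs law

*Proof of Theorem 2. The logarithmic bound for $X'$.* Take $r=\ell^{-K_1}$, so that $r\ge2a$ and $r\le1/\ell$. By Lemma A.5, $X'$ reaches distance $r$ from $Z$ before time one, except with probability at most $1/\ell$. By (A.4), we can choose $t_*=1+K\log\ell$ so that the law of $Y_t$ is within $K/\ell$ of $\pi_V$ for all $t\ge t_*-1$.

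Start $Y$ at distance at least $r$ from $Z$. We bound its probability of visiting $Z_a$ on three time intervals.

- On $[0,r^3]$, it must move a distance $r/2$. By (A.4), $\mathbb P_x(|Y_t-x|\ge r/4)\le Kr$ for all $x$ and $t\le r^3$. The strong Markov property at the exit time from the ball of radius $r/2$ gives the bound $2Kr$.
- The interval $[r^3,1]$ is covered by $K\log\ell$ dyadic intervals. By Lemma A.4, each contributes at most $K/\ell$.
- On $[1,t_*]$, Lemma A.4 and the Markov property give $K/\ell$ per unit interval.

The process $X'$ evolves as $Y$ until it visits $Z_a$. Hence
$$\sup_x\|\mathbb P_x(X_t'\in\cdot)-\pi_V\|_{\rm TV}\le K\frac{\log\ell}{\ell} \tag{A.7}$$
at $t=t_*$. By the Markov property, the same holds at all later times.

*The algebraic bound for $X'$.* Our assumption on $\ell$ makes the right side of (A.7) at most $1/4$ and ensures $(2\ell+1)t_*\le\ell^3$. The kernel at time $t_*$ therefore halves total variation distances. For $t\ge\ell^3$, the law of $X'_t$ is within $\sigma$ of its invariant law $\mu'$. Lemma A.5 gives $\mu'(Z_a)\le\ell^{K_1}a^2$.

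For $|f|\le1$, let $v$ be the mean-zero solution of
$$T\operatorname{div}(w\nabla v)=w\,(f-\pi_V(f)).$$
The energy estimate gives $\|v\|_{H^1}\le K$. The De Giorgi–Nash estimate (Gilbarg and Trudinger, 2001, Theorem 8.24) then gives $\|v\|_{C^\alpha}\le C_T$. Both $\alpha\in(0,1)$ and $C_T$ are independent of $\sigma$, since the estimate uses only the upper and lower bounds on $w$.

The same equation reads $T\Delta v-\nabla V\cdot\nabla v=f-\pi_V(f)$, so $v\in W^{2,p}$ for all finite $p$. The function $z\mapsto\sigma^{-\alpha}(v(x+\sigma z)-v(x))$ is bounded by $C_T$ on the unit ball. It solves an equation of the same form whose drift and right side are bounded uniformly in $\sigma$. The interior $W^{2,p}$ estimate (ibid., Theorem 9.11) with $p>d$ yields $|\nabla v|\le C_T\sigma^{\alpha-1}$.

Since $\mu'$ has a bounded density, stationarity gives $\mu'(T\Delta v-g'\cdot\nabla v)=0$. Consequently,
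$$|\mu'(f)-\pi_V(f)|=\bigl|\mu'\bigl((g'-\nabla V)\cdot\nabla v\bigr)\bigr|\le C_T\sigma^{\alpha-2}\mu'(Z_a)\le C_T'\sigma^{\alpha/2}. \tag{A.8}$$

*Return to the algorithm.* Consider the last $\lceil\ell^3/\eta\rceil$ iterations, and start $X$ and $X'$ from the law of the iterate at the beginning of this block. Three errors remain.

- In Lemma A.3, $\delta\le K\sigma^{5/2}$. The discretization error is at most $K\ell^3\sigma^{1/2}$.
- By (A.1), $|g_\sigma-g'|\le C\mathbf 1_{\mathcal A_s}$. Girsanov's theorem and Lemma A.5 bound the relative entropy of $X'$ with respect to $X$ on this block by $\ell^K\sigma$. Pinsker's inequality bounds their distance by $\ell^K\sigma^{1/2}$.
- Since $V=J$ outside $\mathcal A_s$, Lemma A.2 gives $\|\pi_V-\pi_T\|_{\rm TV}\le K\sigma$.

Each error is at most $\sigma^{1/3}$. Together with (A.7) and (A.8), this proves (4) with $\alpha_T=\min(\alpha/2,1/3)$. ∎

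*Proof of Proposition 6.* Here we assume only that $\sigma$ is small enough for Lemma A.2; otherwise the bound is trivial. Let $\widetilde g$ and $\widetilde V$ be the averages of $g_\sigma$ and $V$ over balls of radius $R=\sigma^{1/3}$. The mean update is now $\widetilde g$. By (A.1) and Lemma A.2,
$$\|\widetilde g-\nabla\widetilde V\|_\infty\le C(\sigma/R+\sigma/R^2)\le C\sigma^{1/3}.$$
Also $\|\nabla V\|_{L^1}\le C+C|\mathcal A_s|/\sigma\le C$, so $\|\widetilde V-J\|_{L^1}\le C\sigma^{1/3}$. The Gibbs laws of $\widetilde V$ and $J$ thus differ by at most $K\sigma^{1/3}$.

Use the last $\lceil\sigma^{-1/6}/\eta\rceil$ iterations. Lemma A.3 contributes $K\sigma^{1/3}$. By Girsanov's theorem and Pinsker's inequality, replacing $\widetilde g$ by $\nabla\widetilde V$ contributes $K\sigma^{1/3}\sigma^{-1/12}=K\sigma^{1/4}$. Finally, (A.4) holds for $\widetilde V$, because it used only a bound on the oscillation of the potential. The mixing error $K\exp(-\sigma^{-1/6}/K)$ is at most $K\sigma^{1/3}$ after enlarging $K$. ∎

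### A.6 Periodic orbits

*Proof of Proposition 4.* Write $\theta=(x,y)$, put $M=200e^{\tau^2/2}$, and take
$$m_1=10\sin y,\qquad m_2=2\sin x-(2\beta_1-1)\sin y,\qquad L_\beta=(2\beta_1-1)(1+M\beta_2)\cos y.$$
At a zero of $m_1$, its gradient is $(0,\pm10)$. At a zero of $m_2$, we have $|\sin x|\le1/2$ and thus $\partial_xm_2\ne0$. The simulator is regular.

Suppose that $\sin x<-s/10$. Then $m_2^h=2\sin x-|\sin y|<0$. When $|m_1|<s$, the second margin is also negative after flipping the first event. With $\iota=2\beta_1^h-1$, the hard loss is $J=\iota\cos y$, and the flow is
$$\dot x=-2M\iota\,\kappa(m_2^h)\cos x\cos y,\qquad \dot y=|\sin y|+\bigl(M\kappa(m_2^h)-20\kappa(m_1)\bigr)\cos^2y.$$

Start at $y=0$, with $x_0\in(-\pi/2,0)$ and $\sin x_0\in(-s/5,-s/10)$. While both margins are in the band, $20\kappa(m_1)\le M\kappa(m_2^h)/10$. Thus $\dot y>0$ and
$$0\le-\frac{d\sin x}{d\sin y}\le\frac{2}{0.9\cos^2y}\le2.4.$$
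Until $\sin y=s/10$, it follows that $\sin x\ge-0.44s$ and $|m_2^h|\le0.98s$. The second margin therefore stays in the band throughout this stage.

From then until $y=\pi/2$, we have $\kappa(m_1)=0$, $\dot y\ge\sin y$, and $\dot x\le0$. The coordinate $x$ moves only while $|\sin x|<s/2$. During both stages $m_1$ strictly increases and $m_2^h$ strictly decreases. Each discontinuity of the field is crossed transversally, so the solution is unique.

The equations are invariant under $(x,y,t)\mapsto(x,\pi-y,-t)$. The orbit hence reaches $y=\pi$ with $x=x_0$. They are also invariant under $y\mapsto y+\pi$, so the orbit is periodic. As $x_0$ varies, these orbits fill a set with nonempty interior.

The only crossings occur at $y\in\pi\mathbb Z$. There $\dot m_1\ne0$, and $m_2=2\sin x_0\ne0$ on both continuations. The formula $J=\iota\cos y$ gives the stated behavior of the loss. ∎

### A.7 A one-way passage at a tie

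We need two properties of the invariant density $\rho$ for a bounded field $g$. The Harnack inequality for (A.2) has a constant depending only on $d$ on balls of radius at most $T/\|g\|_\infty$ (Gilbarg and Trudinger, 2001, Theorem 8.20). Chaining such balls gives
$$|\log\rho(\theta)-\log\rho(\theta')|\le C_d\bigl(1+\|g\|_\infty|\theta-\theta'|/T\bigr). \tag{A.9}$$

The second is the logarithmic energy estimate of Moser (1961). Let $U,\chi$ be Lipschitz, suppose that $g=\nabla U$ almost everywhere on $\{\chi\ne0\}$, and put $u=\log\rho+U/T$. Then
$$\int\chi^2|\nabla u|^2e^{-U/T}\le4\int|\nabla\chi|^2e^{-U/T}. \tag{A.10}$$
Indeed, taking $\psi=\chi^2e^{-u}$ in (A.2) shows that the left side equals $2\int\chi\nabla\chi\cdot\nabla u\,e^{-U/T}$, and Cauchy–Schwarz applies.

*Proof of Proposition 5. The simulator.* Let $D$ be the open disc of radius $1/10$ about $(-\pi/2,-\pi/2)$. Fix a smooth function $W\le0$, compactly supported in $D$, with minimum $-1$. For a height $H\ge\max(1,12A)$ chosen below, take
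$$m_1=\sin x,\qquad m_2=\sin y,\qquad m_3=m_1+2m_2,\qquad L_\beta=W+H\beta_3|\beta_1-\beta_2|.$$
Each margin has a nonzero gradient on its zero set. Two margins vanish together only where $m_1=m_2=0$. The three gradients there are $(\pm1,0)$, $(0,\pm1)$, and $(\pm1,\pm2)$, so the simulator is regular. Moreover, $J^*=-1$ and $\{J<0\}\subset D$.

Write $\mu=\mu_{\sigma,T}$, with density $\rho$. The hypothesis says that $\ell=\log(1/\sigma)\le e^{A/T}$. Below, $\sigma$ and $T$ are sufficiently small, and constants are independent of $A$ and $H$.

Put $U=H\bigl(P(-m_1)+P(-m_2)\bigr)$. Evaluating (1) on the histories $000$ and $111$ gives
$$g_\sigma=\nabla W\ \text{ on }S=(-\pi,0)^2,\qquad g_\sigma=\nabla U\ \text{ on }I=(0,\pi)^2.$$
The comparison potential is
$$V=W+HP(m_3)\bigl[P(m_1)P(-m_2)+P(-m_1)P(m_2)\bigr].$$

Let $(r,\varphi)$ be the polar coordinates of $(m_1,m_2)$. Two margins can lie in $[-s,s]$ only if $r\le\sqrt{10}\,s$. All $L_\beta$ have the same gradient, so Lemma A.1 gives $g_\sigma=\nabla V$ almost everywhere on $\{r>4s\}$.

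Choose a Lipschitz function $\omega(\varphi)\in[0,1]$ that equals one on $[-10^\circ,100^\circ]$ and vanishes outside $[-20^\circ,110^\circ]$. On the larger arc, $m_3\ge r/4$ and $\max(m_1,m_2)\ge r/\sqrt2$. On the two transition arcs, $\min(m_1,m_2)\le-r/6$. Hence, for $r\ge10s$,
$$V=U\ \text{ where }\omega>0,\qquad V=H\ \text{ where }\nabla\omega\ne0. \tag{A.11}$$
The map $(m_1,m_2)$ is a bi-Lipschitz chart on each of the four components of $\{r\le1/2\}$. In particular, $\int\max(r,s)^{-2}d\theta\le C\ell$. Finally, set
$$j=\log_+\frac{\min(r,1/2)}{10s}.$$

*Step 1: from the optimum to the tie.* Apply (A.10) with the potential $V$ and $\chi=(1-\omega)\min(j,\sqrt j)$. The cutoff is constant on $D$, and $V\ge0$ outside $D$. By (A.11),
$$\int|\nabla\chi|^2e^{-V/T}\le C\int_0^{C\ell}\frac{dj}{1+j}+C\ell^2e^{-H/T}\le C\log\ell.$$
Consider the sector
$$\Sigma=\{-\varrho(\cos\psi,\sin\psi):\ 40s\le\varrho\le1/2,\ \pi/8\le\psi\le3\pi/8\}.$$
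There $V=0$ and $\chi^2=j\ge1$. Cauchy–Schwarz gives
$$\int_\Sigma\frac{|\nabla\log\rho|}{\varrho}\le\Bigl(\int_\Sigma j\,|\nabla\log\rho|^2\Bigr)^{1/2}\Bigl(\int_\Sigma\frac1{\varrho^2j}\Bigr)^{1/2}\le C\log\ell.$$
Along some ray of $\Sigma$, the variation of $\log\rho$ is therefore at most $C_0\log\ell$, where $C_0\ge1$.

The density is harmonic on $S\setminus\operatorname{supp}W$. For fixed $\varepsilon\in(0,1)$, the classical Harnack inequality compares its value at the inner end of the ray with its value at $\theta_-=-\varepsilon s(1,1)$. It also compares the value at the outer end with the values on $\partial D$. Inside $D$, the function $\rho e^{W/T}$ satisfies the maximum principle. We conclude that
$$\mu(D)\le C_\varepsilon\,e^{1/T}\ell^{C_0}\rho(\theta_-). \tag{A.12}$$

*Step 2: through the tie.* The functions $k(z)=s\kappa(sz)$ and $p(z)=P(-sz)$ do not depend on $s$. Choose $z_1,z_2\in(0,1)$ with $p(z_1)=1/16$ and $p(z_2)=1/3$. Since $\|g_\sigma\|_\infty\le CH/s$, (A.9) allows us to fix $\varepsilon<z_1$, independently of $H$, such that
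$$\rho(\theta)\le Ce^{H/(40T)}\rho(\theta')\qquad\text{whenever }|\theta-\theta'|\le4\varepsilon s. \tag{A.13}$$
Fix a closed disc $Q_1\subset(0,1)^2$ about $(z_1,z_1)$, of radius at most $\varepsilon$, so small that $H/10\le U\le H/6$ on $sQ_1$ for all small $s$.

Rescale space by $s$ and time by $s^2/H$. Inside $I$, each coordinate of (5) then satisfies
$$dz=k\bigl(\sin(sz)/s\bigr)\cos(sz)\,dt+\sqrt{2T/H}\,d\mathcal W.$$
The function $k$ is smooth and positive near $[\varepsilon,z_1]$, so the equation $\dot z=k(z)$ carries $\varepsilon$ to $z_1$ in a fixed time. By Gronwall's inequality, there is a fixed disc $Q_0$ about $(\varepsilon,\varepsilon)$, of radius less than $\varepsilon$, from every point of which the rescaled process lies in $Q_1$ at that time with probability at least $1/2$.

Stationarity gives $\mu(sQ_1)\ge\mu(sQ_0)/2$. Applying (A.13) once between $\theta_-$ and $sQ_0$, and once within $sQ_1$, we obtain
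$$\rho(\theta_-)\le Ce^{H/(20T)}\min_{sQ_1}\rho. \tag{A.14}$$

*Step 3: the density behind the tie.* Apply (A.10) with the potential $U$ and $\chi=\max(\chi_1,\chi_2)$, where
$$\chi_1=\min\Bigl\{1,\frac{(\min(m_1,m_2))_+}{z_2s}\Bigr\},\qquad\chi_2=\omega\min(1,j).$$
The set $\{\chi\ne0\}$ lies in $I\cup\{r>10s,\ \omega>0\}$. By (A.11), $g_\sigma=\nabla U$ almost everywhere there.

For $r\ge30s$ we have $\chi=\omega$, so $|\nabla\chi|\le C/\max(r,s)$ almost everywhere. Wherever $\chi<1$, we have $\min(m_1,m_2)<z_2s$ and hence $U\ge H/3$. The right side of (A.10) is thus at most $C\ell e^{-H/(3T)}$.

On $\Gamma=\bigcup_{s\le\lambda\le1}\lambda Q_1$, the potential $U$ is nonincreasing along rays from the origin. Hence $U\le H/6$ and $\chi=1$ on $\Gamma$. With $u=\log\rho+U/T$, this gives
$$\int_\Gamma|\nabla u|^2\le C\ell e^{-H/(6T)}.$$
Let $\bar u(\lambda)$ be the average of $u$ over $\lambda Q_1$. Integration along rays and Cauchy–Schwarz yield
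$$|\bar u(1)-\bar u(s)|\le C\Bigl(\int_s^1\frac{d\lambda}\lambda\Bigr)^{1/2}\Bigl(\int_\Gamma|\nabla u|^2\Bigr)^{1/2}\le C\ell e^{-H/(12T)}\le C.$$
For small $s$, $U$ vanishes on $Q_1$. Jensen's inequality and $\int\rho=1$ then give $\bar u(1)\le C$. Since $U\ge H/10$ on $sQ_1$,
$$\min_{sQ_1}\rho\le Ce^{-H/(10T)}. \tag{A.15}$$

Combining (A.12), (A.14), and (A.15), we find
$$\mu(D)\le C\exp\Bigl(\frac{1+C_0A-H/20}{T}\Bigr).$$
The choice $H=20(2+C_0A)$ gives $\mu(D)\le Ce^{-1/T}\to0$. ∎

*Proof of Theorem 3.* For every $\varepsilon>0$,
$$\pi_T(J>J^*+2\varepsilon)\le\frac{|\mathbb T^d|\,e^{-\varepsilon/T}}{|\{J\le J^*+\varepsilon\}|}.$$
Since $J$ is bounded, $\pi_T(J)\to J^*$ as $T\to0$.

Under (6), eventually $e^{C/T_k}\le\sqrt{\log(1/\sigma_k)}$, so the first bound in (4) tends to zero. By Appendix A.3, that bound also holds for $\mu_{\sigma_k,T_k}$. This proves both convergence statements.

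If (6) fails, then $T_k\log\log(1/\sigma_k)\le A$ along a subsequence, for some $A>0$. For the simulator of Proposition 5, the lower limit of $\int J\,d\mu_{\sigma_k,T_k}$ along this subsequence is at least $0$, whereas $J^*=-1$. ∎
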